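# Stochastically Dominant Scoring Rules: The Logarithmic Score Is Exceptional under Dependent Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper scoring rule rewards honest forecasts only in expectation. *Stochastically dominant truthfulness (SD-truthfulness)* asks that the honest score first-order dominate the score of every misreport, so that honesty is optimal for all increasing utilities. Known reductions obtain it by adding noise: order $\sqrt n$ for $n$ independent questions, and order $n$ otherwise.

We study how much noise is necessary. An agent reports a joint distribution for $n$ **arbitrarily dependent** outcomes from a fixed finite alphabet. For every report and outcome, her score must stay close to her total under a given proper rule, except with probability $\delta$. We prove a dichotomy. For the logarithmic score, error $O(\log(n/\delta))$ is achieved by an exactly SD-truthful mechanism that draws polynomially many samples from the report in expectation. For **every** non-logarithmic proper rule, error $\Omega(\sqrt{n/\delta})$ is unavoidable for $\delta$ between $1/n$ and a small constant. In root-mean-square terms, over scores of magnitude at most $n^2$, the separation is $\Theta(\log n)$ against $\Omega(n^{3/4})$. We also obtain an SD-truthful peer prediction mechanism that closely tracks pointwise mutual information for a known information structure, with no independence across questions.

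## 1 Introduction

Scores for probabilistic predictions are seldom paid out linearly. A forecaster may be retained only if her record clears a bar, and a model may be deployed only if its perplexity is low enough. An agent who faces such a cutoff can profit from a report that lowers her expected score but changes its spread.

Zhang, Xu, Pennock, and Schoenebeck (2025) addressed this problem in peer prediction by requiring the truthful **score distribution** to dominate all others. They observed that converting a bounded truthful score into a lottery meets this requirement, but leaves a very noisy measure of the agent's performance. Their partition rounding reduction runs one lottery per block of questions, and its guarantee depends on the blocks being independent.

Independence fails in many applications. The tokens of a document, the events in a forecasting season, and the answers of a single annotator are all correlated. This leads to our question: **which scores can be made SD-truthful while remaining essentially unchanged, when nothing is assumed about dependence?**

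### 1.1 Our Results

We fix a proper scoring rule on a finite alphabet and sum it over $n$ questions. The agent commits to a joint distribution, as one does when submitting a language model. Error is measured in the worst case over reports and outcomes, so the mechanism must evaluate poor forecasts as accurately as good ones.

First, **the logarithmic score can be made exactly SD-truthful with logarithmic noise** (Theorem 5.1). Our *decoy mechanism* compares the realized outcome with samples from the agent's own report. If the log-likelihood is polynomially bounded, the root-mean-square (RMS) error is $O(\log n)$ in total, or $O((\log n)/n)$ nats per token. This order is optimal (Proposition 5.2).

Second, **no other nontrivial proper rule comes close** (Theorem 3.3). The Brier score, the spherical score, classification accuracy, and every other non-logarithmic proper rule require RMS error $\Omega(n^{3/4})$. This exceeds the usual $\sqrt n$ sampling error. The bound assumes no smoothness or strictness of the rule, and places no computational limit on the mechanism.

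Third, **a mutual information score can be made SD-truthful in peer prediction** when the information structure is known (Corollary 5.3). The questions may be dependent. Under the nondegeneracy conditions stated there, the mechanism retains a $1-o(1)$ fraction of the original sensitivity.

Finally, **for the Brier score, dependence is the cause of the polynomial cost**. If beliefs and reports are independent across questions, logarithmic error is again achievable (Theorem 7.1).

| Target score | Beliefs | RMS error of rounding | Optimal RMS error (this paper) |
|---|---|---|---|
| Logarithmic | Arbitrary | Requires bounded scores | $\Theta(\log n)$ |
| Any non-logarithmic proper rule | Arbitrary | $\Theta(n)$ if bounded | $\Omega(n^{3/4})$ |
| Brier | Independent | $\Theta(\sqrt n)$ | $O(\log n)$ |

*Table 1: The noise needed for SD-truthfulness over $n$ questions, for target scores of magnitude at most $n^2$.*

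## 2 Related Work

The closest work is Zhang et al. (2025), from which we take SD-truthfulness, the rounding reductions, and the aim of preserving sensitivity. Their mechanisms elicit discrete signals on i.i.d. questions, and they explain why several mutual information mechanisms are not SD-truthful. Chen et al. (2026) obtain SD-truthfulness for rankings under an order-consistency assumption. Scoring a peer's report by a proper rule is due to Miller et al. (2005). Logarithmic scores of this kind, computed by language models, are used to elicit and evaluate text (Lu et al., 2024; Xu et al., 2026).

Paying in lottery tickets is a classical remedy for unknown risk attitudes (Allen, 1987; Hossain and Okui, 2013). A rule can also be tailored to a specified risk attitude (Liu and Saona, 2026). Forecasting competitions (Witkowski et al., 2021) pose a different problem, in which utility depends on rivals' scores.

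On three or more outcomes, the logarithmic score is known to be essentially the only proper rule that depends solely on the probability assigned to the realized outcome (Shuford et al., 1966; Bernardo, 1979). That property, *locality*, is an axiom in those results. We derive it from an incentive requirement, and the usual functional equation then identifies the logarithm.

We use several established ideas. The optimality of ordering by likelihood is the Neyman–Pearson lemma, and it also underlies optimal one-to-one codes (Kontoyiannis and Verdú, 2014). Building proper rules from threshold decisions follows Schervish (1989). Our sampling step is related to the Poisson constructions used in channel simulation (Li and El Gamal, 2018). Our lower bound exhibits a violation of cyclic monotonicity (Rochet, 1987).

## 3 Model

Let $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. Alice has a belief $P$ about $Y\in\Sigma^n$ and reports $Q$. Both are full-support distributions on $\Sigma^n$. The conditionals $Q(\cdot\mid y_{<i})$ are her *forecasts*. All logarithms are natural.

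A scoring rule assigns a real number $s(q,y)$ to a full-support forecast $q$ and a symbol $y$. It is *proper* if $\mathbb E_{y\sim p}\,s(q,y)$ is maximized at $q=p$. Its total is
$$F(Q,y)=\sum_{i=1}^n s\big(Q(\cdot\mid y_{<i}),y_i\big).$$
We use $F$ in the same way for strings of other lengths.

We call $s$ *logarithmic* if $s(q,y)=c\log q(y)+h(y)$ for some $c\ge0$ and some function $h$. When $c=0$, the rule ignores the report and we call it *trivial*. When $c>0$, the total is a positive affine transformation of $\log(Q(y)/R(y))$, where $R(y)\propto\exp(-\sum_i h(y_i)/c)$.

### 3.1 Truthful Guarantees

A mechanism maps a report and an outcome to a random score $S(Q,y)$. Alice's utility depends only on this score.

**Definition 3.1.** A mechanism is *SD-truthful* if, for all $P,Q$ and all $t\in\mathbb R$,
$$\Pr_{Y\sim P}\big(S(P,Y)\ge t\big)\ \ge\ \Pr_{Y\sim P}\big(S(Q,Y)\ge t\big).$$

Equivalently, the passing probability $\Pr(S(Q,y)\ge t)$ is a proper scoring rule on $\Sigma^n$ for every threshold $t$.

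### 3.2 Distortion

**Definition 3.2.** A mechanism is *$(D,\delta)$-faithful* to $F$ if $\Pr(|S(Q,y)-F(Q,y)|>D)\le\delta$ for all $Q,y$. Its *RMS distortion* is the supremum of $\big(\mathbb E(S(Q,y)-F(Q,y))^2\big)^{1/2}$ over pairs with $|F(Q,y)|\le n^2$.

The only randomness here is the mechanism's. The cutoff $n^2$ keeps unbounded rules in a polynomial range. Our main result follows, with constants that depend only on $s$.

**Theorem 3.3.** *Let $s$ be a nontrivial proper scoring rule, and let $n$ be sufficiently large.*

*(a) If $s$ is logarithmic, then for every $\delta\in(0,1/2]$ there is an SD-truthful, $(O(\log(n/\delta)),\delta)$-faithful mechanism. The optimal RMS distortion of SD-truthful mechanisms is $\Theta(\log n)$.*

*(b) Otherwise, there is $\delta_0>0$ such that every SD-truthful, $(D,\delta)$-faithful mechanism with $1/n\le\delta\le\delta_0$ has $D=\Omega(\sqrt{n/\delta})$. Every SD-truthful mechanism has RMS distortion $\Omega(n^{3/4})$.*

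## 4 Prior Mechanisms

### 4.1 Rounding

Direct rounding replaces a bounded total by a lottery over its two extreme values. It is SD-truthful, with distortion of order $n$. Partition rounding sums one lottery per question, with distortion of order $\sqrt n$.

**Is partition rounding SD-truthful under dependence?** It fails already with two questions.

**Example 4.1.** Take binary outcomes, and let a forecast $q$ for the symbol $1$ win its lottery with probability $1-(q-y)^2$. Let $Y_1$ be fair. Let $Y_2=1$ with probability $0.9$ after $Y_1=1$, and with probability $0.5$ after $Y_1=0$. Suppose Alice forecasts $q$ on the first question and is honest on the second. She wins both lotteries with probability
$$\tfrac12\left[0.91\,(1-(1-q)^2)+0.75\,(1-q^2)\right].$$
This is maximized at $q=91/166$, whereas her belief is $1/2$.

### 4.2 Ranking

Fix a reference distribution $R$ and let $r=Q/R$. With $V$ uniform on $[0,1]$, define the randomized $p$-value
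$$p_Q(y,V)=R\big(r>r(y)\big)+V\cdot R\big(r=r(y)\big). \tag{1}$$
It is uniform on $[0,1]$ when $y\sim R$.

**Is $-\log p_Q$ SD-truthful?** It is, by the Neyman–Pearson lemma. However, it depends only on how $r$ orders the outcomes. Reports with the same ordering can have very different logarithmic scores, so it is far from faithful.

## 5 The Decoy Mechanism

This section applies to any finite outcome space. Let $R$ have full support, and write $L=\log(1/\min_yR(y))$ and $r=Q/R$. The target is $F(Q,y)=\log r(y)$.

To see the idea, consider a single threshold $t$. Passing Alice whenever $r(y)\ge e^t$ becomes proper if we subtract a toll $e^tR(r\ge e^t)$ from her passing probability. This toll can be close to $1$, which is too much to collect at every threshold. We therefore also require $y$ to have a small $p$-value. This lowers the score by only about $\log m$, and it caps each toll at $1/m$. Such small tolls can all be collected on a rare event.

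### 5.1 The Mechanism and Its Guarantees

Fix a sampling budget $m\ge3$. The following subroutine takes an outcome $y$.

> **Race.** Draw $V$ uniformly from $[0,1]$. Independent *decoys* $y'\sim Q$ arrive at the times of a rate-$m$ Poisson process on $[0,1]$. Accept a decoy with probability $r(y)/r(y')$ if $r(y')>r(y)$, with probability $V$ if $r(y')=r(y)$, and never otherwise. Let $\tau$ be the first acceptance time, or $1$ if there is none. Return $X(y)=\log r(y)+\log\tau$.

Define the passing probability, the toll, and a weight by
$$a_t(Q,y)=\Pr(X(y)\ge t),\qquad b_t(Q)=e^t\,\mathbb E_{y\sim R}\,a_t(Q,y),\qquad w_t=\min(1/m,e^t).$$
We verify below that $b_t\le w_t$.

> **The decoy mechanism.** Draw $\theta$ uniformly from $[0,1)$. Let $\mathcal G=\{t\in\theta+\mathbb Z:t\le L\}$ and $W=\sum_{t\in\mathcal G}w_t$.
>
> - With probability $1/(1+W)$, output $X(y)$ rounded down to $\mathcal G$.
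> - For each $t\in\mathcal G$, with probability $w_t/(1+W)$, collect the toll at $t$: output $t-1$ with probability $b_t(Q)/w_t$, and $t$ otherwise.

**Theorem 5.1.** *The decoy mechanism has the following properties.*

1. *It is SD-truthful. Every misreport strictly lowers expected utility for every bounded, strictly increasing utility function.*
2. *It is $\big(1+2\log m,\ (L+\log m+4)/m\big)$-faithful.*
3. *If $B\ge\max(L,2)$ and $m=B^3$, its RMS error is $O(\log B)$ whenever $|F(Q,y)|\le B$.*
4. *It can be run exactly with at most $m$ samples from $Q$ in expectation and at most one sample from $R$. It evaluates $r$ only at these samples and at $y$.*

*Proof.* Given $V$, accepted decoys arrive at rate $m\,r(y)\,p_Q(y,V)$. Hence, writing $\lambda=e^t$,
$$a_t(Q,y)=\mathbf 1\{r(y)\ge\lambda\}\ \mathbb E_V\,e^{-m\lambda p_Q(y,V)}. \tag{2}$$
Up to a null set, $r(y)\ge\lambda$ holds exactly when $p_Q\le R(r\ge\lambda)$. Since $p_Q$ is uniform under $R$,
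$$b_t(Q)=\lambda\int_0^{R(r\ge\lambda)}e^{-m\lambda p}\,dp=\frac{1-e^{-m\lambda R(r\ge\lambda)}}{m}\le w_t. \tag{3}$$

**Truthfulness.** Condition on $\theta$. It suffices to consider thresholds $t\in\mathcal G$, for which
$$\Pr(S(Q,y)\ge t\mid\theta)=\frac{a_t(Q,y)-b_t(Q)+\sum_{t'\in\mathcal G,\ t'\ge t}w_{t'}}{1+W}.$$
So we must show that $a_t-b_t$ is proper. Let $f=P/R$, and take the expectations on the right below over $y\sim R$ and $V$. Then
$$
\begin{aligned}
\mathbb E_P\,a_t(Q,Y)-b_t(Q)
&=\mathbb E\big[(f-\lambda)\mathbf 1\{r\ge\lambda\}e^{-m\lambda p_Q}\big]\\
&\le\mathbb E\big[(f-\lambda)^+e^{-m\lambda p_Q}\big]\\
&=\int_\lambda^\infty\mathbb E\big[\mathbf 1\{f>z\}e^{-m\lambda p_Q}\big]\,dz\\
&\le\int_\lambda^\infty\int_0^{R(f>z)}e^{-m\lambda p}\,dp\,dz .
\end{aligned}
$$
The last step holds because $p_Q$ is uniform and $e^{-m\lambda p}$ decreases in $p$. The final expression does not involve $Q$, and both inequalities are equalities when $Q=P$.

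If $Q\ne P$, some $y$ has $r(y)<f(y)$. With positive probability, $\mathcal G$ contains a point of $(\log r(y),\log f(y))$. The first inequality is strict at that threshold, which gives the strictness claim.

**Faithfulness.** At most $L+\log m+1$ grid points lie in $[-\log m,L]$, and the lower points have total weight at most $2/m$. Thus $W\le(L+\log m+3)/m$. Also $\Pr(\tau<x)\le mx$. Taking $x=m^{-2}$ proves part 2.

The same tail bound shows that the first branch contributes $O(\log^2m)$ to the mean squared error. When $|F|\le B$, the toll branches contribute at most
$$\sum_{t\in\mathcal G}w_t(|t|+1+B)^2=O\big((B+\log m)^3/m\big).$$
This proves part 3.

**Sampling.** Only the toll coin needs explanation. If $\lambda\ge1/m$, generate the decoys and accept each with probability $(\lambda/r(y'))\mathbf 1\{r(y')\ge\lambda\}$. By (3), at least one is accepted with probability $mb_t=b_t/w_t$. If $\lambda<1/m$, draw $y'\sim R$ and run the race on $y'$. Then $X(y')\ge t$ has probability $b_t/\lambda=b_t/w_t$. ∎

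For a logarithmic rule on $n$ questions, $L=O(n)$. Taking $m$ polynomial in $n/\delta$ in part 2, and $B=O(n^2)$ in part 3, gives the upper bounds in Theorem 3.3(a). The matching RMS lower bound is proved in Appendix A.1.

**Proposition 5.2.** *If $s(q,y)=c\log q(y)+h(y)$ with $c>0$, every SD-truthful mechanism has RMS distortion at least $(c/2-o(1))\log n$.*

### 5.2 Peer Prediction without Independent Questions

Suppose Alice and Bob observe $X_a,X_b\in\Sigma^n$ from a known, full-support joint distribution. Let $Q_x$ be the law of $X_b$ given $X_a=x$, and let $R$ be the marginal law of $X_b$. Then $F(Q_x,y)=\log(Q_x(y)/R(y))$ is the pointwise mutual information (PMI). On reports $(x,y)$, give Alice the decoy score $S(Q_x,y)$.

For sensitivity, let Alice exert effort on each question independently with probability $e$. Assume that $e$ affects the reports only through these effort indicators. As in Zhang et al. (2025), the sensitivity of a score $Z$ is $\frac{d}{de}\mathbb E[Z]\,/\,\mathrm{std}(Z)$.

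**Corollary 5.3.** *If Bob is truthful, then conditional on any signal of Alice, her truthful score dominates that of every other report. If $L$ and $|\mathrm{PMI}|$ are polynomially bounded in $n$, a polynomial budget gives RMS error $O(\log n)$. Suppose also that, at a fixed $e\in(0,1)$, the PMI score has $\frac{d}{de}\mathbb E[F]=\Omega(n)$ and $\mathrm{std}(F)=\Omega(\sqrt n)$. Then the two sensitivities have ratio $1+O((\log n)/\sqrt n)$.*

*Proof.* The first two claims follow from Theorem 5.1, since Alice's belief is $Q_{X_a}$. Let $\rho$ bound the RMS error, so that $|\mathrm{std}(S)-\mathrm{std}(F)|\le\rho$. Writing $I_i$ for the effort indicators, Cauchy–Schwarz gives
$$\Big|\frac d{de}\mathbb E[S-F]\Big|=\Big|\mathbb E\Big[(S-F)\sum_i\frac{I_i-e}{e(1-e)}\Big]\Big|\le\rho\sqrt{\frac n{e(1-e)}}.$$
Both relative errors are therefore $O(\rho/\sqrt n)$. ∎

## 6 Every Other Proper Rule Needs Polynomial Noise

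Fix a non-logarithmic proper rule $s$. We give the main steps here and their proofs in Appendices A.2–A.4. The starting point is that two questions suffice to expose a robust failure of locality.

**Lemma 6.1.** *There are full-support distributions $\mu^0,\mu^1$ on $\Sigma^2$, a string $z\in\Sigma^2$, and $\gamma>0$ with the following properties. First, $\mu^0(z)=\mu^1(z)$. Second, $F(\nu^1,z)-F(\nu^0,z)\ge\gamma$ whenever each $\nu^j$ is sufficiently close to $\mu^j$.*

Fix $\kappa>0$ smaller than every entry of $\mu^0$ and $\mu^1$. A *weighting* of $\Sigma^K$ is a function $\nu:\Sigma^K\to[\kappa,2]$ with average $1$. It represents the distribution $\sigma^{-K}\nu$.

**Definition 6.2.** A *tour* is a finite sequence of weightings that begins and ends at the constant $1$. Each string $w$ has a designated time, its *visit*, at which its weight is $1$. The *length* of the tour is the sum of the $\ell_1$ distances between consecutive distributions. Its *profile* $H(w)$ is the total score of $w$ under the distribution in force at its visit.

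For a logarithmic rule, all tours have the same profile. For any other rule, short tours can have very different profiles.

**Lemma 6.3.** *There are integers $\ell,k_0$ and a constant $c>0$ such that the following holds for all integers $J\ge1$ and $k\ge k_0$. With $K=J(1+\ell k)$, there are two tours on $\Sigma^K$, each of length at most $8J$, whose profiles satisfy $H^+(w)-H^-(w)\ge cJ\sqrt k$ for at least half of all strings $w$.*

The notable feature is that the length does not grow with $k$, although there are exponentially many strings to visit.

To use the lemma, we move Alice's belief along each tour. At the visit of $w$, we add a little mass to a continuation of $w$ that passes a threshold on the first tour and fails it on the second. Both routes connect the same two beliefs, so they must produce the same change in her truthful passing probability. All other movement takes place on outcomes far below the threshold, which are too unlikely to pass to make up the difference.

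**Proposition 6.4.** *There are $\alpha,c,\delta_0>0$ such that the following holds for large $n$ and $1/n\le\delta\le\delta_0$. Suppose an SD-truthful mechanism satisfies, whenever $|F(Q,y)|\le n^2$,*
$$\Pr(|S-F|>D)\le\tfrac14\qquad\text{and}\qquad\Pr(|S-F|>\alpha n)\le\delta .$$
*Then $D\ge c\sqrt{n/\delta}$.*

*Proof of Theorem 3.3(b).* We may take $\delta_0\le1/4$. For a $(D,\delta)$-faithful mechanism, either $D>\alpha n\ge\alpha\sqrt{n/\delta}$ or Proposition 6.4 applies.

Now let the RMS distortion be at most $\rho>0$. By Chebyshev's inequality, both hypotheses hold with $D=2\rho$ and $\delta=\max\{\rho^2/(\alpha n)^2,1/n\}$. If $\delta>\delta_0$, then $\rho=\Omega(n)$. Otherwise $2\rho\ge c\min\{\alpha n^{3/2}/\rho,\ n\}$. In both cases $\rho=\Omega(n^{3/4})$. ∎

## 7 Independent Questions

The tours above pass through dependent beliefs. For the Brier score $s(q,y)=-\sum_{v}(q(v)-\mathbf 1\{y=v\})^2$, this is unavoidable.

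**Theorem 7.1.** *Suppose beliefs and reports are product distributions. For every $\delta\in(0,1/2]$, there is an SD-truthful mechanism that is $\big(141\log(36n^2/\delta),\ \delta\big)$-faithful to the total Brier score. RMS distortion $O(\log n)$ is also achievable.*

For each threshold, the mechanism chooses the best manipulation on Alice's behalf. Independence forces this manipulation to be small, so its effect can be clipped at a negligible cost to incentives. A second optimization restores exact truthfulness. The proof is in Appendix A.5. We do not claim that this mechanism is computationally efficient.

## 8 Conclusion and Future Work

Proper scoring rules all elicit honest forecasts from risk-neutral agents, but they differ sharply once both the utility function and the dependence among questions are unrestricted. The logarithmic score can be made SD-truthful with logarithmic worst-case distortion. Every other nontrivial proper rule requires polynomial distortion.

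Several questions remain. We have no matching upper bound for non-logarithmic rules, so the optimal RMS distortion of the Brier score lies between $n^{3/4}$ and $n$ in order. Our lower bound is worst-case, and it leaves open what is possible if accuracy is required only on outcomes typical for the report. Finally, our peer prediction mechanism needs the information structure, and our guarantees do not cover rank-order prizes.

## References

- F. Allen (1987). Discovering personal probabilities when utility functions are unknown. *Management Science*.
- J. M. Bernardo (1979). Expected information as expected utility. *Annals of Statistics*.
- Y. Chen, S. Feng, G. Schoenebeck, F.-Y. Yu (2026). Information elicitation by ordinal agreement. arXiv:2611.08366.
- P. Erdős (1945). On a lemma of Littlewood and Offord. *Bulletin of the AMS*.
- T. Hossain, R. Okui (2013). The binarized scoring rule. *Review of Economic Studies*.
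- I. Kontoyiannis, S. Verdú (2014). Optimal lossless data compression: non-asymptotics and asymptotics. *IEEE Transactions on Information Theory*.
- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*.
- Y. Liu, R. Saona (2026). Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563.
- Y. Lu, S. Xu, Y. Zhang, Y. Kong, G. Schoenebeck (2024). Eliciting informative text evaluations with large language models. *EC*.
- N. Miller, P. Resnick, R. Zeckhauser (2005). Eliciting informative feedback: the peer-prediction method. *Management Science*.
- J.-C. Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- M. J. Schervish (1989). A general method for comparing probability assessors. *Annals of Statistics*.
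- E. H. Shuford, A. Albert, H. E. Massengill (1966). Admissible probability measurement procedures. *Psychometrika*.
- J. Witkowski, R. Freeman, J. W. Vaughan, D. M. Pennock, A. Krause (2021). Incentive-compatible forecasting competitions. arXiv:2101.01816.
- S. Xu, Y. Lu, Y. Wu, J. Hartline, G. Schoenebeck (2026). Scoring rules! Statistical and strategic alignment for text evaluation metrics. arXiv:2608.01423.
- Y. Zhang, S. Xu, D. Pennock, G. Schoenebeck (2025). Stochastically dominant peer prediction. *NeurIPS*; arXiv:2506.02259.

## A Additional Proofs

### A.1 The Lower Bound for the Logarithmic Score

*Proof of Proposition 5.2.* After an affine transformation, $F=\log(Q/R)$ with $n\log2\le L=O(n)$. Let $\rho$ be the rescaled RMS distortion. We may assume $\rho\le\log n$. All target scores below have magnitude $O(n)$, so the distortion bound applies to them.

Let $y_0$ minimize $R$. For $a\in(0,1/2]$, let $Q_a$ put mass $a$ on $y_0$ and spread the rest in proportion to $R$. Then $F(Q_a,y_0)=L+\log a$, while $|F(Q_a,y)|\le\log2$ for $y\ne y_0$.

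Set $t=L-2\rho-1$ and $a=e^{-4\rho-2}$. By Chebyshev's inequality, $y_0$ passes the threshold $t$ with probability at least $3/4$ under the report $Q_{1/2}$, and at most $1/4$ under $Q_a$. Any other outcome passes with probability $O(\log^2n/n^2)$. An agent who believes $Q_a$ must not gain by reporting $Q_{1/2}$, so
$$a/4+O(\log^2n/n^2)\ge3a/4 .$$
Taking logarithms gives $\rho\ge(1/2-o(1))\log n$. ∎

### A.2 Failure of Locality

Let $g(q)=\sum_yq(y)s(q,y)$, extended homogeneously of degree one to the positive orthant. Properness says that $g$ is convex and that $s(q,\cdot)$ is a subgradient at $q$. We use the following standard facts (Rockafellar, 1970, §§24–25).

- Subgradients are bounded on compact subsets of the open orthant.
- Differentiability points are dense, and every selection of subgradients is continuous at each of them.
- At any other point, the gradients at nearby differentiability points have at least two distinct limits.

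*Proof of Lemma 6.1.* First suppose $g$ is not differentiable at some $q$. Then there are a symbol $y$ and $\gamma>0$ such that differentiability points $q^0,q^1$ arbitrarily close to $q$ satisfy $s(q^1,y)-s(q^0,y)\ge3\gamma$. Choose an open set of forecasts on which $s(\cdot,y)$ varies by at most $\gamma$. If $q^0,q^1$ are close enough to $q$, this set contains $p^0,p^1$ with $q^0(y)p^0(y)=q^1(y)p^1(y)$. Take $\mu^j=q^j\otimes p^j$ and $z=(y,y)$. Continuity of $s$ at $q^0$ and $q^1$ gives the claim.

Now suppose $g$ is differentiable everywhere, so $s$ is continuous. If the lemma fails, then for all symbols $y,y'$, the sum $s(q,y)+s(q',y')$ depends on $(q,q')$ only through $q(y)q'(y')$. In particular $s(q,y)=f_y(q(y))$ for continuous functions $f_y$. For all $a,b,\lambda\in(0,1)$,
$$f_y(\lambda a)-f_y(a)=f_{y'}(\lambda b)-f_{y'}(b).$$
The common value $\psi(\lambda)$ is continuous and satisfies $\psi(\lambda\lambda')=\psi(\lambda)+\psi(\lambda')$. Hence $\psi=c\log$, and $f_y=c\log+h(y)$. Properness forces $c\ge0$, so $s$ is logarithmic, a contradiction. ∎

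### A.3 Constructing the Tours

*Proof of Lemma 6.3.*

**Step 1: Two orders on words.** Call the elements of $\Gamma=\Sigma^\ell$ *words*, where $\ell$ is a large constant. For $j\in\{0,1\}$, choose $E^j\subset\Gamma$ to contain, for each $v\in\Sigma^2$,
$$\Big\lfloor\sigma^{\ell-2}\,\frac{\mu^j(v)-\kappa}{1-\kappa}\Big\rfloor$$
words beginning with $v$. For $v=z$, use the same words in both sets. The sizes of the sets differ by at most $\sigma^2$. Equalize them by deleting words that do not begin with $z$. Since $\mu^j(z)<1$, some word $w^*$ beginning with $z$ lies in neither set.

Give weight $1$ to $E^j$, any weight $a\in[\kappa,1]$ to $w^*$, and weight $\kappa$ to the other words, and normalize. As $\ell\to\infty$, the law of the first two symbols tends to $\mu^j$, uniformly in $a$. The conditional law of the remaining symbols given $z$ does not depend on $j$. By Lemma 6.1, we can fix $\ell$ so that

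$$\text{for every }a\in[\kappa,1],\text{ the score of }w^*\text{ is at least }\gamma\text{ higher for }j=1\text{ than for }j=0. \tag{4}$$

Let $<_j$ be an order on $\Gamma$ that lists $E^j$, then $w^*$, then the other words. The word $w^*$ has the same position in both orders.

**Step 2: A random sweep.** For $\omega\in\{0,1\}^k$, order $\Gamma^k$ lexicographically, using $<_{\omega_i}$ in coordinate $i$. For $w\in\Gamma^k$, give weight $1$ to all strings up to and including $w$, and weight $\kappa$ to the rest. Let $H_\omega(w)$ be the total score of $w$ under the normalized weights.

Given the prefix $w_{<i}$, the law of the $i$-th word is proportional to $1$ on words before $w_i$, to $\kappa$ on words after $w_i$, and to some $a_i\in[\kappa,1]$ on $w_i$. The value $a_i$ depends only on the positions of $w_{i+1},\dots,w_k$ in their respective orders.

Let $I=\{i:w_i=w^*\}$. The bits $(\omega_i)_{i\in I}$ affect none of these positions. So, once $w$ and the other bits are fixed, (4) gives
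$$H_\omega(w)=\text{constant}+\sum_{i\in I}d_i\omega_i,\qquad d_i\ge\gamma .$$
The Littlewood–Offord lemma (Erdős, 1945) states that, for fair independent bits, such a sum lies in any given half-open interval of length $\gamma$ with probability at most $2^{-|I|}\binom{|I|}{\lfloor|I|/2\rfloor}\le|I|^{-1/2}$.

For uniform $w$, we have $|I|\ge k/(2|\Gamma|)$ with probability $1-o(1)$. Thus, for independent uniform $w,\omega,\omega'$,
$$\Pr\big(|H_\omega(w)-H_{\omega'}(w)|\le3c\sqrt k\big)\le\Big(\frac{6c\sqrt k}{\gamma}+1\Big)\sqrt{\frac{2|\Gamma|}{k}}+o(1).$$
This is at most $1/4$ for small $c$ and large $k$. Fix $\omega,\omega'$ such that the difference exceeds $3c\sqrt k$ for at least $3/4$ of all $w$.

**Step 3: From sweeps to tours.** We define a tour on $\Sigma\times\Gamma^k$. Treat each first symbol $v$ in turn. Lower all weights in $\{v\}\times\Gamma^k$ to $\kappa$, then raise them back to $1$ one at a time, in the order given by $\omega$. Visit each string just after raising it. Throughout, give the strings outside $\{v\}\times\Gamma^k$ a common weight that keeps the average at $1$. This weight lies in $[1,2]$.

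For each $v$, lowering and raising each contribute at most $2/\sigma$ to the length, so the total length is at most $4$. Forecasts arising from a weighting have entries at least $\kappa/(2\sigma)$, so the first symbol contributes $O(1)$ to the score. The profile at $(v,w)$ is therefore $H_\omega(w)+O(1)$.

Concatenate the tours for $\omega$ and $\omega'$. Each string now has two candidate visits. Always choosing the one with the higher score, or always the one with the lower score, gives two tours of length at most $8$. Their profiles satisfy $h^+\ge h^-$ everywhere. For large $k$, they satisfy $h^+-h^-\ge2c\sqrt k$ on at least $3/4$ of all strings.

**Step 4: Composition.** Given tours on $\Sigma^{K_1}$ and $\Sigma^{K_2}$, run the first on prefixes, keeping suffixes uniform. At the visit of a prefix $w$, pause and run the second tour on the extensions of $w$.

Since $w$ has weight $1$ at that time, all weights stay in $[\kappa,2]$, and each full string has weight $1$ at its visit. The prefix distribution does not change during a pause, so the profiles add. Each of the $\sigma^{K_1}$ pauses contributes $\sigma^{-K_1}$ times the second tour's length, so the lengths add too.

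Compose $J$ copies of the high tour, and separately $J$ copies of the low tour. Both results have length at most $8J$. For a uniform string, the expected number of its $J$ blocks with gap below $2c\sqrt k$ is at most $J/4$. By Markov's inequality, at least half of all strings have at most $J/2$ such blocks. These strings have total gap at least $cJ\sqrt k$. ∎

### A.4 From Tours to Distortion

*Proof of Proposition 6.4.* If $g$ were constant on the simplex, its homogeneous extension would be linear and $s$ would be constant. So there are forecasts $p_0,p_1$ with $\Delta=g(p_1)-g(p_0)>0$. Set $\alpha=\Delta/9$.

**A family of reports.** Split an outcome into a prefix $w\in\Sigma^K$, one *switch* symbol, and a tail of length $n'=n-K-1$. We use two kinds of distribution on the switch and tail.

- Under $Z$, the switch is uniform on $\Sigma\setminus\{1\}$ and the tail is i.i.d. from $p_0$.
- Under $A_w$, the switch is $1$ and the tail symbols are independent. The first $j(w)$ have law $p_1$ and the rest have law $p_0$.

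We choose $K$ and $j(w)$ below. For a weighting $\nu$ and a function $x:\Sigma^K\to\{\kappa/4,\kappa/2\}$, define
$$Q_{\nu,x}(w,\cdot)=\sigma^{-K}\big[x(w)A_w+(\nu(w)-x(w))Z\big].$$
This distribution has full support, and its prefix marginal is $\sigma^{-K}\nu$. The switch equals $1$ with conditional probability in $[\kappa/8,1/2]$. All its forecasts therefore lie in a fixed compact set of full-support forecasts, on which $|s|\le M$ for a constant $M$. In particular $|F|\le Mn\le n^2$.

Choose $\beta>0$ so that, for large $n$, the bound $K\le\beta n$ implies $n'\ge n/2$ and $(K+1)M\le n'\Delta/8$. Set
$$t=n'\big(g(p_0)+\Delta/2\big),\qquad T(Q,y)=\Pr(S(Q,y)\ge t).$$
Write $T(Q;w,Z)$ and $T(Q;w,A_w)$ for the averages of $T(Q,\cdot)$ over the two continuations of $w$.

Under $Z$, the tail score has mean $n'g(p_0)$ and variance at most $nM^2$. Except with probability $O(1/n)$, it exceeds its mean by at most $n'\Delta/8$, and then $F\le t-n'\Delta/4<t-\alpha n$. Since $\delta\ge1/n$, there is a constant $C$ such that
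$$0\le T(Q;w,Z)\le C\delta \tag{5}$$
for every $w$ and every report $Q$ in the family.

**Parameters.** Let $J=\lfloor\kappa/(1000C\delta)\rfloor$, and let $k$ be the largest integer with $K=J(1+\ell k)\le\beta n$. Since $\delta\ge1/n$, enlarging $C$ ensures $k\ge k_0$. Take $\delta_0$ small enough that $C\delta\le0.01$ and $J\ge\kappa/(2000C\delta)$.

Then $Jk=\Omega(n)$. Lemma 6.3 gives two tours and a set $U\subseteq\Sigma^K$ of density $u\ge1/2$ on which
$$H^+-H^-\ge c_1\sqrt{n/\delta}.$$
The constant $c_1>0$ is unaffected if we later decrease $\delta_0$.

Choose $j(w)\in\{0,\dots,n'\}$ so that
$$\Big|\tfrac12\big(H^+(w)+H^-(w)\big)+n'g(p_0)+j(w)\Delta-t\Big|\le\Delta .$$
This is possible because $|H^\pm|\le KM\le n'\Delta/8$. Now suppose, for a contradiction, that
$$\tfrac12c_1\sqrt{n/\delta}>D+10M\sqrt n+M+\Delta. \tag{6}$$
Under $A_w$, the tail score is within $10M\sqrt n$ of its mean with probability at least $0.99$. On that event, for $w\in U$, we have $F>t+D$ at the visit of $w$ on the high tour, and $F<t-D$ at its visit on the low tour. Whatever $x$ is, it follows that
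$$T(Q;w,A_w)\ge0.74\ \text{ at the high visit},\qquad T(Q;w,A_w)\le0.26\ \text{ at the low visit}. \tag{7}$$

**Two routes.** Let $G(Q)=\sum_yQ(y)T(Q,y)$. SD-truthfulness gives, for any $Q,Q'$,
$$\langle Q'-Q,\,T(Q,\cdot)\rangle\ \le\ G(Q')-G(Q)\ \le\ \langle Q'-Q,\,T(Q',\cdot)\rangle. \tag{8}$$
Start from $\nu\equiv1$ and $x\equiv\kappa/4$. Move $\nu$ along one of the tours, and at the visit of each $w\in U$, raise $x(w)$ to $\kappa/2$. Both tours lead to the same final report, so they give the same total change $\Phi$ in $G$.

A change of $\nu$ moves mass only among the $Z$-continuations. By (5) and (8), these steps together change $G$ by at most $8JC\delta$ in absolute value.

Raising $x(w)$ moves mass $\kappa\sigma^{-K}/4$ from $(w,Z)$ to $(w,A_w)$. By (5), (7), and (8), the high and low tours give, respectively,
$$\Phi\ge\frac{\kappa u}{4}(0.74-C\delta)-8JC\delta,\qquad \Phi\le\frac{\kappa u}{4}(0.26)+8JC\delta .$$
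Hence $0.47\kappa/8\le16JC\delta\le0.016\kappa$, which is false.

So (6) fails, and $D\ge\frac12c_1\sqrt{n/\delta}-10M\sqrt n-M-\Delta$. For small enough $\delta_0$, this is at least $\frac14c_1\sqrt{n/\delta}$. ∎

### A.5 The Brier Score on Independent Questions

*Proof of Theorem 7.1.* Identify an outcome with its indicator vector in $\mathbb R^{n\sigma}$, and a product distribution with its mean. Then $F(q,y)=-\|q-y\|^2\in[-2n,0]$. Put $\varepsilon=\delta/(12n^2)$ and $\Lambda=\log(3/\varepsilon)$. Hoeffding's lemma gives, for every product belief $p$ and every vector $v$,
$$\mathbb E_p\,e^{\langle v,Y-p\rangle}\le e^{\|v\|^2/4},\qquad \Pr_p\big(|\langle v,Y-p\rangle|>2\sqrt\Lambda\,\|v\|\big)\le2e^{-4\Lambda}. \tag{9}$$
Fix a nondecreasing $C^1$ function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'\le2$. For a threshold $t$, let $u(x)=\phi(x-t)+\varepsilon x$. This function varies by at most $2$ on $[-2n,0]$.

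**Step 1: The best manipulation is small.** Let $a(q)$ maximize $\mathbb E_q\,u(-\|a-Y\|^2)$ over $a\in\mathbb R^{n\sigma}$. A maximizer exists because the objective tends to $-\infty$ as $\|a\|\to\infty$. The first-order condition is $a(q)=\mathbb E_q[u'Y]/\mathbb E_q[u']$. So $a(q)$ is the mean of a distribution with density at most $3/\varepsilon$ relative to $q$.

By Jensen's inequality and (9), $\langle v,a(q)-q\rangle\le\Lambda+\|v\|^2/4$ for all $v$. Taking $v=2(a(q)-q)$ gives $\|a(q)-q\|^2\le\Lambda$.

**Step 2: Clipping.** Let $\tilde F(q,y)$ be $F(a(q),y)$ clipped to within $45\Lambda$ of $F(q,y)$. It lies in $[-2n,0]$. We claim that, for all $p,q$,
$$\mathbb E_p\,u(\tilde F(q,Y))\le\mathbb E_p\,u(\tilde F(p,Y))+\varepsilon^4. \tag{10}$$
Let $d=\|p-q\|$. By (9), except with $p$-probability $2e^{-4\Lambda}$,
$$|F(a(q),Y)-F(q,Y)|=\big|2\langle a(q)-q,Y-q\rangle-\|a(q)-q\|^2\big|\le5\Lambda+2d\sqrt\Lambda .$$
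If $d\le20\sqrt\Lambda$, each of the reports $p,q$ is therefore clipped with probability at most $2e^{-4\Lambda}$. Optimality of $a(p)$ then gives (10), since $8e^{-4\Lambda}\le\varepsilon^4$.

If $d>20\sqrt\Lambda$, then except with probability $2e^{-4\Lambda}$,
$$F(p,Y)-F(q,Y)\ge d^2-4d\sqrt\Lambda\ge90\Lambda .$$
On this event $\tilde F(p,Y)\ge\tilde F(q,Y)$, and (10) follows again.

**Step 3: Exact properness.** Let $V(q,y)=u(\tilde F(q,y))+\varepsilon F(q,y)$. By (10),
$$\mathbb E_pV(q,Y)\le\mathbb E_pV(p,Y)+\varepsilon^4-\varepsilon\|p-q\|^2 .$$
Let $T_t(p,\cdot)$ maximize the $p$-expectation over the compact closure of $\{V(q,\cdot)\}_q$. This menu does not depend on $p$, so $T_t$ is proper on product beliefs.

Moreover, $T_t(p,\cdot)$ is a limit of vectors $V(q_i,\cdot)$ with $\limsup\|q_i-p\|^2\le\varepsilon^3$. For large $i$ and every $y$, we thus have $|F(q_i,y)-F(p,y)|\le2\sqrt{2n}\,\|q_i-p\|\le1$. With $\xi=4n\varepsilon$, it follows that $-\xi\le T_t\le1$ and
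$$T_t(p,y)\ge1-\xi\ \text{ if }F(p,y)\ge t+47\Lambda,\qquad T_t(p,y)\le0\ \text{ if }F(p,y)\le t-47\Lambda. \tag{11}$$

**Step 4: Combining thresholds.** Let $t_j=-2n+94\Lambda j$ for $0\le j\le N$, where $N=\lceil2n/(94\Lambda)\rceil\le n$. By (11), $T_{t_{j+1}}\le T_{t_j}+\xi$ pointwise. We can therefore define a score on $\{t_0,\dots,t_N\}$ by
$$\Pr(S(p,y)\ge t_j)=\frac{T_{t_j}(p,y)+(N+1-j)\xi}{1+N\xi},\qquad1\le j\le N,$$
since these numbers lie in $[0,1]$ and are nonincreasing in $j$. Each is a proper rule, so $S$ is SD-truthful.

By (11), $|S-F|\le141\Lambda$ except with probability $(2N+1)\xi\le\delta$. The error is always $O(n+\Lambda)$, so taking $\delta=1/(2n^2)$ gives RMS distortion $O(\log n)$. ∎
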